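# The Price of Refitting after Sparse Model Identification in Ultra-high-dimensional Additive Partially Linear Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* Inference for an ultra-high-dimensional additive partially linear model (APLM) often has two stages. The zero, linear and nonlinear components are identified, and the identified model is refitted to the same data. The resulting confidence bands are justified by assuming that no component is weak. We determine the cost of removing this assumption when coverage is required conditionally on the identified structure. Our setting has $2p$ independent covariates, with the continuous ones uniform and $\ln p\le n^{3/4}$, Gaussian errors, and a bounded number of twice differentiable components. After any selection rule that identifies nonlinear components of small $L_2$ size $\rho$, a band around the spline-backfitted local-linear estimator with bandwidth $h$ needs a half-width of order at least $\sqrt{\ln n/(nh)}+\ln p/(n\rho^{6/5})$. A randomized constant spline rule attains this order, provided that the signals to be identified exceed constant multiples of the identification limits and the linear ones are at least $\rho^{6/5}$. For signals of small fixed size, conditional normality of the refitted coefficients is attainable exactly when $\ln p=o(n^{1/2})$. Bands of the usual order are attainable exactly when $\ln p=O(\sqrt{n\ln n/h})$, a limit of order $n^{3/5}$ up to logarithms.

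*Key words and phrases:* Conditional coverage, minimax lower bound, selective inference, simultaneous confidence band, spline-backfitted local polynomial, structure identification.

## 1. Introduction

Additive partially linear models (APLMs) let some covariates act linearly and others through smooth curves. They are a common choice when a trait is regressed on many genetic markers and expression levels at once. Suppose that $(Y_i,\mathbf Z_i,\mathbf X_i)$, $i=1,\dots,n$, are independent observations from
$$
Y=\sum_{k=1}^pZ_k\beta_k+\sum_{\ell=1}^p\phi_\ell(X_\ell)+\varepsilon, \tag{1}
$$
where $p$ may be exponentially large and only a few terms are nonzero.

Zhang, Cheng and Liu (2011) and Lian, Liang and Ruppert (2015) studied how to learn which $\phi_\ell$ are linear. Li, Wang and Nettleton (2018), hereafter LWN, added inference for the curves. They identify the structure with constant splines and refit the identified model to the same data. They then report normal intervals for the coefficients, and simultaneous confidence bands (SCBs) around spline-backfitted local-linear (SBLL) estimators.

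This inference is justified by selecting the true structure with probability tending to one. That requires Assumption (A1) of LWN, under which every nonzero component exceeds a fixed size. A weak component tends to be selected when the noise exaggerates it, and the refit inherits the exaggeration. Since a band is drawn only for a selected component, one would like it to cover conditionally on the selected structure, whatever the true sizes are. Standard selectors do not give such uniform guarantees (Leeb and Pötscher, 2005). We ask how much the best possible first stage can deliver when the second-stage estimators are left unchanged.

For finite-dimensional targets, conditional coverage can be obtained by moving the interval away from the refitted estimate (Fithian, Sun and Taylor, 2014; Lee et al., 2016; Tian and Taylor, 2018; Kivaranovic and Leeb, 2020). Closest to our question are Zrnic and Jordan (2023) and Perry et al. (2024). The former keep the refitted estimate and show that stable randomized selection needs only a modest widening. The latter show, for particular selection rules, that widened intervals can be longer than recentered ones. For sparse additive models, Lu, Kolar and Liu (2020) and Gregory, Mammen and Wahl (2021) give inference for a component chosen in advance. We know of no earlier result giving the optimal width of a refitted band over all selection rules.

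We find this width for independent covariates, uniform $X_\ell$, Gaussian errors and bounded sparsity. If the first stage must identify nonlinear components of size $\rho$, the half-width must be of order at least
$$
\sqrt{\frac{\ln n}{nh}}+\frac{\ln p}{n\rho^{6/5}}.
$$
If it must identify linear effects of size $a$, an interval needs a half-length of order at least $n^{-1/2}+\ln p/(na)$. We construct a selector that attains both bounds, under side conditions given in Section 3.

Two phase transitions follow, both up to logarithmic factors. Keeping the usual SCB valid costs nothing in the rate of nonlinear identification while $\ln p$ is below $n^{1/11}$, and costs a power of $n$ beyond that. Also, once $\ln p$ exceeds $n^{1/14}$, keeping the usual inference valid makes linear effects *harder* to identify than nonlinear ones.

Section 2 describes the model and the selector. Section 3 gives the lower and upper bounds for inference, and Section 4 discusses their scope. All proofs are in the Appendix.

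## 2. Methodology

### 2.1 Model Setup

Let $\chi=[-1/2,1/2]$ and $L=\ln p$. Put $W_k=Z_k$ and $W_{p+\ell}=\sqrt{12}X_\ell$. Write $\phi_\ell(x)=\sqrt{12}\beta_{p+\ell}x+g_\ell(x)$, where $g_\ell$ is orthogonal to $1$ and $x$ in $L_2(\chi)$. Then (1) becomes
$$
Y=\sum_{j=1}^{2p}\beta_jW_j+\sum_{\ell=1}^pg_\ell(X_\ell)+\varepsilon .
$$
LWN instead normalize $g_\ell$ through its average derivative. The two conventions give the same zero, linear and nonlinear components, and the same refit. We assume the following.

**(C1)** (*Sparsity and smoothness*) The parameter $\theta=(\beta_j,g_\ell)$ lies in the set $\Theta$ on which at most $s$ covariates have a nonzero effect, $|\beta_j|\le A$, $g_\ell\in C^2(\chi)$ and $\|g_\ell''\|_\infty\le A$. Here $s\ge1$ and $A>0$ are fixed.

**(C2)** (*Covariates*) All covariates are independent. Each $X_\ell$ is uniform on $\chi$. The $Z_k$ share a fixed bounded distribution with mean zero and variance one.

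**(C3)** (*Errors*) The error is $N(0,\sigma^2)$ and independent of the covariates, with $\sigma>0$ fixed.

**(C4)** (*Dimension*) $p\to\infty$ and $L\le n^{3/4}$.

Components in $\Theta$ may be arbitrarily weak. Constants $c,C$ and those implied by $\lesssim$ do not depend on $n$, $p$ or $\theta$.

A *structure* is a pair $\mathcal S=(\mathcal S_L,\mathcal S_N)$ with $\mathcal S_N\subset\{1,\dots,p\}$ and $\mathcal S_L\subset\{1,\dots,2p\}\setminus(p+\mathcal S_N)$. The true structure $\mathcal S(\theta)$ has
$$
\mathcal S_N=\{\ell:g_\ell\ne0\},\qquad \mathcal S_L=\{j:\beta_j\ne0\}\setminus(p+\mathcal S_N).
$$
Let $\Theta(a,\rho)$ contain those $\theta\in\Theta$ for which $|\beta_j|\ge a$ on $\mathcal S_L$ and $\|g_\ell\|_2\ge\rho$ on $\mathcal S_N$. It includes $\theta=0$. The levels may depend on $n$. Throughout, $0<a\le A$ and $0<\rho\le\rho_0$, where $\rho_0\le1$ is a sufficiently small constant.

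A *selector* $\widehat{\mathcal S}$ is any rule, possibly randomized, that maps the data to a structure. It is *$(a,\rho)$-consistent* if
$$
\inf_{\theta\in\Theta(a,\rho)}P_\theta\{\widehat{\mathcal S}=\mathcal S(\theta)\}\to1 .
$$

### 2.2 Spline Basis Approximation

Divide $\chi$ into $N=\lceil C_1\rho^{-1/2}\rceil$ equal intervals. Let $V$ be the space of constant splines on this partition that are orthogonal to $1$ and $x$. If a bar denotes averaging over each interval, the projection onto $V$ is
$$
P_Vf=\bar f-\langle f,1\rangle-\langle f,\bar x\rangle\,\bar x/\|\bar x\|_2^2. \tag{2}
$$
Since $\|\bar x\|_\infty\le\sqrt3\|\bar x\|_2$, we have $\|P_Vf\|_\infty\le4\|f\|_\infty$. The tuning parameters are
$$
\lambda=\frac{80L}{n\rho^2},\qquad \eta_1=\frac{10L}{na},\qquad \eta_2=C_2\lambda\rho^{4/5}+n^{-5/12},\qquad\eta=\eta_1+\eta_2 .
$$
Here $C_1$ and $C_2$ are large constants depending only on $A$. Note that $\eta_2\asymp L/(n\rho^{6/5})+n^{-5/12}$.

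### 2.3 Randomized Structure Selection

Give the label $j\le2p$ to $\beta_j$ and the label $2p+\ell$ to $g_\ell$. To each label we attach a distribution $\Pi_j$ of functions of one covariate.

For $j\le 2p$, the function is $\pm\eta_1W_j$ with a random sign. For $j=2p+\ell$, it is $f(X_\ell)$, where $f\in V$ is drawn in one of two ways, each with probability $1/2$:

- Draw $f$ from the centered Gaussian law $\Gamma$ on $V$ with covariance $\lambda/n$ times the identity, and replace it by $0$ if $\|f\|_\infty>\eta_2$.
- Take $f=(\eta_2/4)P_V\varsigma$, where $\varsigma$ is a constant spline whose values are independent random signs.

Let $\widetilde Y$ be $Y$ clipped to $[-\ln n,\ln n]$, and let $f_i$ be the value of $f$ at observation $i$. Let $\mathcal J$ be the family of sets of at most $2s$ labels. Define
$$
\Lambda_j=\int\prod_{i=1}^n(1+\widetilde Y_if_i)\,d\Pi_j(f),\qquad
\omega_j=\frac{\Lambda_j}{p^2},\qquad
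\pi_J=\frac{\prod_{j\in J}\omega_j}{\sum_{J'\in\mathcal J}\prod_{j\in J'}\omega_j}. \tag{3}
$$
Draw $\widehat J$ from $(\pi_J)_{J\in\mathcal J}$ with probability $1-1/p$, and uniformly from $\mathcal J$ otherwise. Set $\widehat{\mathcal S}_N=\{\ell:2p+\ell\in\widehat J\}$, and let $\widehat{\mathcal S}_L$ consist of the labels $j\le2p$ in $\widehat J$ that are not in $p+\widehat{\mathcal S}_N$.

The products in (3) are betting statistics of the kind used by Waudby-Smith and Ramdas (2024). The draw is an exponential mechanism (McSherry and Talwar, 2007). Put
$$
r_n=(\sqrt L/n)^{4/9}\vee\sqrt{L/n}.
$$

**Theorem 1.** *Suppose that (C1)–(C4) hold.*

*(i) If an $(a,\rho)$-consistent selector exists, then $a\gtrsim\sqrt{L/n}$ and $\rho\gtrsim r_n$.*

*(ii) There is a constant $C_0$ such that the selector above is $(a,\rho)$-consistent whenever*
$$
a\ge C_0\sqrt{L/n},\qquad\rho\ge C_0r_n. \tag{4}
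$$

These rates are the familiar limits for variable selection (Wahl, 2014; Butucea and Stepanova, 2015). Part (i) uses Ingster's argument (Ingster and Suslina, 2003), and serves only as a benchmark.

## 3. Two-stage SBLL Estimator and Conditional Inference

The second stage is that of LWN. Given $\mathcal S$, regress $Y$ by least squares on $W_j$, $j\in\mathcal S_L$, and on splines in $X_\ell$ with population mean zero, $\ell\in\mathcal S_N$. This gives coefficients $\widehat\beta_j$ and the mean squared residual $\widehat\sigma^2$. For $\ell\in\mathcal S_N$, subtract all the other fitted terms from $Y$. The SBLL estimator $\widehat\phi_\ell$ is the local-linear smoother of these pseudo-responses against $X_\ell$.

**(C5)** (*Smoothing parameters*) The splines have a fixed order of at least two and $M_n$ equally spaced knots, with $n^{1/4}\le M_n\le n^{1/3}$. The kernel $K$ is the Epanechnikov kernel, and $h=n^{-1/5}(\ln n)^{-\tau}$ for a fixed $\tau>1/5$.

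Let $|f|_h$ be the supremum of $|f|$ over $\chi_h=[-1/2+h,1/2-h]$. The level $1-\alpha$ SCB of LWN is $\widehat\phi_\ell\pm\widehat\sigma t_n$ on $\chi_h$, where $d_n=\sqrt{2\ln(1/h)}$ and
$$
t_n=\frac{\|K\|_2}{\sqrt{nh}}\Big\{d_n+\frac1{d_n}\ln\frac{\|K'\|_2}{\pi\|K\|_2|\ln(1-\alpha)|}\Big\}\asymp\sqrt{\frac{\ln n}{nh}} .
$$

For a given selector, define the worst conditional coverages
$$
\mathcal C_N(w)=\inf P_\theta\big(|\widehat\phi_\ell-\phi_\ell|_h\le w\mid\widehat{\mathcal S}=\mathcal S\big),\qquad
\mathcal C_L(w)=\inf P_\theta\big(|\widehat\beta_j-\beta_j|\le w\mid\widehat{\mathcal S}=\mathcal S\big).
$$
Both infima run over all $\theta\in\Theta$ and all $\mathcal S$ of positive probability. The first also runs over $\ell\in\mathcal S_N$. The second runs over those $j\in\mathcal S_L$ whose true effect is linear or zero, that is, $j\le p$ or $g_{j-p}=0$.

We say that *conditional normality* holds if the conditional law of $\sqrt n(\widehat\beta_j-\beta_j)/\widehat\sigma$ tends to $N(0,1)$ uniformly over the same $\theta$, $\mathcal S$ and $j$.

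**Theorem 2.** *Suppose that (C1)–(C5) hold. Take any $(a,\rho)$-consistent selector and any deterministic sequence $w$.*

*(i) If $\liminf\mathcal C_N(w)>0$ or $\liminf\mathcal C_N(\widehat\sigma w)>0$, then*
$$
w\gtrsim t_n+\frac{L}{n\rho^{6/5}} .
$$

*(ii) If $\liminf\mathcal C_L(w)>0$, then $w\gtrsim n^{-1/2}+L/(na)$. If conditional normality holds, then $L=o(\sqrt n\,a)$.*

Part (i) also limits asymmetric bands that contain $\widehat\phi_\ell$. Both parts carry over to any larger model, such as one that allows dependent covariates.

The exponent $6/5$ comes from a bump of width $b$ and height $b^2$. Its $L_2$ norm is $\rho\asymp b^{5/2}$, while its $L_1$ norm is only of order $b^3\asymp\rho^{6/5}$. As the bump shrinks to zero, the log probability of selecting it must fall by about $L$. Coverage of the band limits this fall to the order of $nw$ times the $L_1$ norm.

**Theorem 3.** *Suppose that (C1)–(C5) and (4) hold. The selector of Section 2.3 has the following properties for some constant $C$.*

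*(i) $\liminf\mathcal C_N(\widehat\sigma t_n+C\eta)\ge1-\alpha$, and $\widehat\sigma\le C$ with conditional probability tending to one uniformly. If $\eta=o(t_n/\ln n)$, then the conditional coverage of the unchanged SCB tends to $1-\alpha$ uniformly.*

*(ii) Let $\eta_2\le n^{-1/3}$, and let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. Then $\liminf\mathcal C_L(z_{\alpha/2}\widehat\sigma/\sqrt n+C\eta_1)\ge1-\alpha$. If also $L=o(\sqrt n\,a)$, then conditional normality holds.*

These guarantees hold given every structure that the selector can output, including structures that omit large components. Comparing Theorems 1–3 gives the following conclusions. We call a half-width *attainable* if some $(a,\rho)$-consistent selector has $\liminf\mathcal C_N\ge1-\alpha$ at that half-width.

**Corollary 1.** *Suppose that (C1)–(C5) and (4) hold.*

*(i) If $a\ge\rho^{6/5}$, the smallest attainable order of half-width is $t_n+L/(n\rho^{6/5})$.*

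*(ii) A single $(a,\rho)$-consistent selector can give both conditional normality and half-width $O(t_n)$ if and only if $L=o(\sqrt n\,a)$ and $L=O(nt_n\rho^{6/5})$.*

*(iii) Let $a$ and $\rho$ be fixed. Some $(a,\rho)$-consistent selector gives conditional normality if and only if $L=o(n^{1/2})$. Half-width $O(t_n)$ is attainable if and only if $L=O(nt_n)$, where $nt_n=n^{3/5+o(1)}$.*

LWN quote log dimensions $o(n^{1/2})$ for $\mathbf Z$ and $o(n^{1/6})$ for $\mathbf X$. Under the stronger conditional guarantee, the first is the exact limit for the coefficients, while the bands can reach $n^{3/5+o(1)}$ and no further.

Table 1 lists the signal sizes implied by the three theorems. The two nonlinear entries agree exactly when $\kappa\le1/11$. In the last column, the linear entry is the larger one exactly when $\kappa>1/14$.

*Table 1. Smallest identifiable signals, up to factors $n^{o(1)}$, when $L=n^\kappa$ with $0<\kappa<1/2$.*

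| Effect | Identification only | Identification with unchanged, conditionally valid inference |
|---|---|---|
| Linear, $a$ | $n^{(\kappa-1)/2}$ | $n^{\kappa-1/2}$ |
| Nonlinear, $\rho$ | $n^{(2\kappa-4)/9}\vee n^{(\kappa-1)/2}$ | $n^{(2\kappa-4)/9}\vee n^{5\kappa/6-1/2}$ |

## 4. Discussion

The term $L/(n\rho^{6/5})$ is the price of centering the band at a refit that reuses the selection data. If half of the sample is used for selection and the other half for refitting, the order $t_n$ suffices. Hence, for $\rho\asymp r_n$ and $\kappa>1/11$, splitting the sample gives a band that is narrower by a power of $n$ than any conditionally valid band around the full-sample SBLL estimator.

The lower bounds concern conditional coverage, and are forced by components that are rarely selected. They do not contradict unconditional statements made under a minimum signal assumption.

The upper bounds use independence, which turns omitted components into noise. With dependent covariates, omitted components add a bias that we do not study. The selector is randomized and uses $s$, $A$, $a$ and $\rho$, and we make no claim about its computational cost. Finally, our bounds on the width match up to constants, but the necessary and sufficient conditions on $L$ for the completely unchanged SCB differ by a factor of $\ln n$.

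## Appendix: Technical Details

Throughout, $n$ is large, and stochastic orders are uniform in the parameter, the structure and the index considered.

For a covariate $X=X_\ell$ and errors $e_i$, put $K_h(u)=K(u/h)/h$ and
$$
D_r(x)=\frac1n\sum_iK_h(X_i-x)\Big(\frac{X_i-x}h\Big)^r,\qquad
T_r(x)=\frac1n\sum_iK_h(X_i-x)\Big(\frac{X_i-x}h\Big)^re_i .
$$
On $\chi_h$ we have $\mathrm ED_r=\mu_r$, where $(\mu_0,\mu_1,\mu_2)=(1,0,1/5)$. Suppose that $|D_r-\mu_r|_h\le1/20$ for $r\le2$. The local-linear weights then have bounded absolute sum, and they reproduce linear functions. For responses $\phi(X_i)+e_i$ with $\|\phi''\|_\infty\le A$, it follows that
$$
\widehat\phi-\phi=\frac{D_2T_0-D_1T_1}{D_0D_2-D_1^2}+O(h^2)\quad\text{on }\chi_h. \tag{A.1}
$$

Every Lipschitz vector-valued function $F$ satisfies
$$
\sup_{\chi_h}\|F\|^2\le C\int_{\chi_h}\big(h^{-1}\|F\|^2+h\|F'\|^2\big). \tag{A.2}
$$
Let $U$ be a random vector independent of $X$, and put $G_x=K_h(X-x)\{(X-x)/h\}^rU$. Then $\mathrm E\|G_x\|^2\le C\mathrm E\|U\|^2/h$ and $\mathrm E\|\partial_xG_x\|^2\le C\mathrm E\|U\|^2/h^3$. By (A.2), the mean $\bar G_x$ of $n$ independent copies satisfies
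$$
\mathrm E\sup_{\chi_h}\|\bar G_x-\mu_r\mathrm EU\|^2\le C\,\mathrm E\|U\|^2/(nh^2). \tag{A.3}
$$

### A.1 Proof of Theorem 1

*Part (i).* Fix a nonzero $\psi\in C^2(\mathbb R)$ that is supported in $[-1/4,1/4]$, is orthogonal to $1$ and $x$, and has $\|\psi''\|_\infty\le1$.

At $\theta=0$, the $p$ disjoint events $\{\widehat{\mathcal S}=(\emptyset,\{\ell\})\}$ have total probability $o(1)$. So one of them, denoted $\mathcal E_N$, has probability below $1/p$. The same holds for one event $\mathcal E_L=\{\widehat{\mathcal S}=(\{j\},\emptyset)\}$ with $j\le p$. We keep these $\ell$ and $j$ in Section A.2.

Suppose that a regression function $u$ gives one of these events probability at least $1/2$. The data processing inequality for Kullback–Leibler divergence then gives $L/2\le n\mathrm Eu^2/(2\sigma^2)+\ln2$. Taking $u=aW_j$ and $u=\rho\psi(X_\ell)/\|\psi\|_2$ shows that $a\wedge\rho\gtrsim\sqrt{L/n}$.

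Next let $x_1,\dots,x_m$ be the midpoints of $m$ equal subintervals of $\chi$. For independent random signs $\varsigma_k$, put
$$
g_\varsigma(x)=Am^{-2}\sum_k\varsigma_k\psi\{m(x-x_k)\}.
$$
Under $\theta=0$, the likelihood ratio of the mixture over $g_\ell=g_\varsigma$ has second moment
$$
\mathrm E_{\varsigma,\varsigma'}\Big\{\int e^{g_\varsigma g_{\varsigma'}/\sigma^2}\Big\}^n
\le\mathrm E_{\varsigma,\varsigma'}\,e^{n\langle g_\varsigma,g_{\varsigma'}\rangle/\sigma^2+Cnm^{-8}}
\le e^{Cn^2m^{-9}+Cnm^{-8}} .
$$
This is at most $\sqrt p$ for $m=\lceil C'(n^2/L)^{1/9}\rceil$ with $C'$ large. By the Cauchy–Schwarz inequality, the mixture gives $\mathcal E_N$ probability at most $p^{-1/4}$. Consistency therefore forces $\rho>\|g_\varsigma\|_2\asymp(\sqrt L/n)^{4/9}$.

*Part (ii).* Take $C_0\ge9$. Condition (4) gives $\rho\ge n^{-4/9}$ and
$$
\eta\lesssim n^{-1/10},\quad N\lesssim n^{2/9},\quad \eta_2N\lesssim1,\quad
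\lambda\le80/C_0^2,\quad\lambda^2N\le CL/C_0^{9/2}. \tag{A.4}
$$
In particular $|\widetilde Y_if_i|\le1/2$ in (3), so the selector is well defined.

Each $g_\ell$ has at least two zeros, so $\|g_\ell\|_\infty\le A$. The regression function is thus bounded, and $\mathrm E(Y-\widetilde Y)^2\le n^{-10}$. Call a label *null* if its coefficient or function is zero. For a null label $\mathrm E(Yf)=0$, and therefore
$$
\mathrm E\Lambda_j\le(1+n^{-5})^n\le2. \tag{A.5}
$$

*Step 1: linear signals.* If $|\beta_j|\ge a$, then with probability tending to one,
$$
\ln(2\Lambda_j)\ge\eta_1\Big|\sum_iW_{ij}\widetilde Y_i\Big|-\eta_1^2\sum_iW_{ij}^2\widetilde Y_i^2\ge5L-CL/C_0^2 .
$$
Hence $\Lambda_j\ge p^3$ when $C_0$ is large.

*Step 2: nonlinear signals.* Let $r=\|g_\ell\|_2\ge\rho$, and drop the index $\ell$. Let $k_x\in V$ satisfy $\langle k_x,f\rangle=f(x)$ for $f\in V$, so that $\|k_x\|_2^2\le N$. Define
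$$
\widehat\gamma=\frac1n\sum_i\widetilde Y_ik_{X_i},\qquad\gamma=\mathrm E\widehat\gamma,\qquad\xi=\widehat\gamma-\gamma,\qquad H(f)=\frac1n\sum_i\widetilde Y_i^2f(X_i)^2 .
$$

The Gagliardo–Nirenberg inequalities give $\|g\|_\infty\le Cr^{4/5}$ and $\|g'\|_2\le Cr^{1/2}$. Using (2), Poincaré's inequality and $\langle g,\bar x\rangle=\langle g,\bar x-x\rangle$, we get
$$
\|g-P_Vg\|_2\le\|g'\|_2/N+r/\sqrt{N^2-1}\le r/3
$$
when $C_1$ is large. Since $\|\gamma-P_Vg\|_2\le n^{-5}$, we have $\|\gamma\|_2\ge r/2$ and $\|\gamma\|_\infty\le Cr^{4/5}$.

The independent centered vectors $U_i=\widetilde Y_ik_{X_i}-\gamma$ have a covariance operator of bounded norm. Hence $\langle\xi,\gamma\rangle=O_P(\|\gamma\|_2/\sqrt n)$, and $n^{-1}\sum_{i\ne i'}\langle U_i,U_{i'}\rangle$ has mean zero and variance $O(N)$. Also $n^{-1}\sum_i\|U_i\|_2^2=\operatorname{tr}H+O_P(1)$, where the trace is taken on $V$. Thus
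$$
n\|\xi\|_2^2-\operatorname{tr}H=O_P(\sqrt N). \tag{A.6}
$$
Apply Bernstein's inequality to $\xi$, and Chebyshev's inequality to the sum of $\widetilde Y_i^2$, on each of the $N$ intervals. With probability tending to one,
$$
\|\xi\|_\infty\le C\sqrt{N\ln n/n}\le\rho^{4/5},\qquad H(f)\le C\|f\|_2^2\quad\text{for all }f\in V. \tag{A.7}
$$
Here we used $n\rho^{21/10}\ge n^{1/15}$. We work on this event.

Put $v=\rho\gamma/(2\|\gamma\|_2)$ and $f_0=\lambda(\xi+v)$. Then $\|v\|_\infty\le C\rho r^{-1/5}\le C\rho^{4/5}$, so $\|f_0\|_\infty\le\eta_2/2$ when $C_2$ is large. Under $\Gamma$, each value of the spline has variance at most
$$
\lambda N/n\le C\eta_2\rho^{-13/10}/n\le C\eta_2^2n^{-1/180}.
$$
So the symmetric set $\mathcal A=\{\zeta\in V:\|\zeta\|_\infty\le\eta_2/2\}$ has $\Gamma(\mathcal A)\ge1-1/n$.

For $\|f\|_\infty\le\eta_2$, the bound $\ln(1+z)\ge z-z^2/2-|z|^3$ gives
$$
\sum_i\ln(1+\widetilde Y_if_i)\ge n\langle f,\widehat\gamma\rangle-(1/2+\eta_2\ln n)\,nH(f).
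$$
Restrict the Gaussian part of (3) to $f=f_0+\zeta$ with $\zeta\in\mathcal A$, change variables, and apply Jensen's inequality under $\Gamma(\cdot\mid\mathcal A)$. The terms linear in $\zeta$ vanish by symmetry, leaving
$$
\ln(4\Lambda)\ge n\langle f_0,\widehat\gamma\rangle-\frac{n\|f_0\|_2^2}{2\lambda}
-\Big(\frac12+\eta_2\ln n\Big)\Big\{nH(f_0)+\frac{\lambda\operatorname{tr}H}{\Gamma(\mathcal A)}\Big\}.
$$
Since $\lambda N\eta_2\ln n\lesssim\lambda\ln n=o(L)$, the right side is at least
$$
n\lambda\Big\{\langle v,\gamma\rangle-\frac{\|v\|_2^2}2+\langle\xi,\gamma\rangle\Big\}
+\frac\lambda2\big(n\|\xi\|_2^2-\operatorname{tr}H\big)-nH(f_0)-o(L).
$$
With probability tending to one, the expression in braces is at least $\rho\|\gamma\|_2/8\ge\rho^2/16$, so the first term is at least $5L$. The second term is $O_P(\sqrt L)$ by (A.4) and (A.6). By (A.4), (A.6) and (A.7),
$$
nH(f_0)\le C(\lambda^2N+\lambda L)+o_P(L)\le L+o_P(L)
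$$
when $C_0$ is large. Hence $\Lambda_{2p+\ell}\ge p^3$ with probability tending to one.

*Step 3: the draw.* The law $(\pi_J)$ arises by including labels independently with odds $\omega_j$, and conditioning on at most $2s$ inclusions. Before conditioning, (A.5) shows that some null label is included with probability at most $6/p$. For $\theta\in\Theta(a,\rho)$, Steps 1 and 2 show that all labels in $\mathcal S_L\cup(2p+\mathcal S_N)$ are included with probability tending to one.

When these labels are included and no null label is, the structure is correct and there are at most $2s$ inclusions. Conditioning can only increase the probability of this event. The uniform draw is used with probability $1/p\to0$. ∎

### A.2 Proof of Theorem 2

Let $u$ be a function of the covariates, and let $P_t$ be the law with regression function $tu$. Put
$$
S=\sigma^{-2}\sum_iu_i(Y_i-tu_i),\qquad I=\sigma^{-2}\sum_iu_i^2 .
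$$
The next lemma is a discrete form of the identity between the conditional mean of a score and the derivative of the log selection probability (see Fithian, Sun and Taylor, 2014). Our use of it parallels packing arguments in differential privacy (Hardt and Talwar, 2010), although we assume no stability of the selector.

**Lemma A.1.** *Let $P_1(\mathcal E)\ge1/2$ and $P_0(\mathcal E)<1/p$, and put $\mathcal T=\{t\in[0,1]:P_t(\mathcal E)\ge1/p\}$.*

*(i) Let $m$ be a positive integer and $z\ge0$. If $\mathrm E_t\{e^{-S/m-I/(2m^2)}\mid\mathcal E\}\ge e^{-z}$ on $\mathcal T$, then $L\le mz+\ln2$.*

*(ii) Let $B\ge0$, $\bar I\ge1$ and $q>0$. If $P_t(S\le B,\ I\le\bar I\mid\mathcal E)\ge q$ on $\mathcal T$, then $L\le B+C_q\sqrt{\bar I}$.*

*Proof.* The conditional expectation in (i) equals $P_{t-1/m}(\mathcal E)/P_t(\mathcal E)$. If $L>mz+\ln2$, induction gives $P_{1-k/m}(\mathcal E)\ge e^{-kz}/2>1/p$ for all $k\le m$. This is false at $k=m$. For (ii), take $m=\lceil\sqrt{\bar I}\rceil$ and $z=\ln(1/q)+B/m+\bar I/(2m^2)$. ∎

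*Proof of Theorem 2(i).* Let $v(x)=Ab^2\psi(x/b)$, with $b\asymp\rho^{2/5}$ chosen so that $\|v\|_2=2\rho$. For small $\rho_0$ we have $b\le1$. Theorem 1(i) gives $b\gtrsim n^{-8/45}$, so $h=o(b)$.

Put $g=v*K_h$. This function is supported in $\chi$, is orthogonal to $1$ and $x$, and has $\|g''\|_\infty\le A$. Moreover $\|g-v\|_2\le Ah^2\sqrt b=o(\rho)$. Take $u=g(X_\ell)$ and $\mathcal E=\mathcal E_N$. Then $tu$ belongs to $\Theta$ for $t\in[0,1]$, and $P_1(\mathcal E)\to1$ by consistency.

On $\mathcal E$ we have $\widehat\sigma^2\le n^{-1}\sum_iY_i^2$, which is bounded outside an event of probability $e^{-cn}=o(1/p)$. It therefore suffices to treat a deterministic half-width.

On $\mathcal E$, the SBLL estimator is the local-linear smoother of $Y$ against $X_\ell$. Form $T_r$ with the errors $\varepsilon_i$. By the definition of $g$ and Jensen's inequality,
$$
S=\frac n{\sigma^2}\int vT_0,\qquad I\le\frac n{\sigma^2}\int v^2D_0. \tag{A.8}
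$$
On the event $\mathcal G$ of Lemma A.5, solving (A.1) for $T_0$ gives
$$
|T_0|\le C\big(|\widehat\phi_\ell-\phi_\ell|+h^2+|D_1T_1|\big)\quad\text{on }\chi_h. \tag{A.9}
$$

First take $t=1$. Lemma A.4 gives $|T_0|_h/t_n\to\sigma$ in probability. Also $h^2=o(t_n)$, and $|D_1T_1|_h=O_P\{1/(nh^2)\}=o_P(t_n)$ by (A.3). Since the band covers with probability bounded away from zero, (A.9) implies $w\gtrsim t_n$.

Now take any $t\in\mathcal T$. Lemma A.5 gives $P_t(\mathcal G^c\mid\mathcal E)=o(1)$. So, with conditional probability bounded away from zero, the band covers and $\mathcal G$ holds. In that case (A.8), (A.9) and the Cauchy–Schwarz inequality give
$$
S\le C\{nb^3w+b^2(L+1/h)\},\qquad I\le Cnb^5 .
$$
Lemma A.1(ii) yields
$$
L\le Cnb^3w+Cb^2L+Cb^2/h+C_q\sqrt n\,b^{5/2}.
$$
The constant $C$ depends on neither $q$ nor $\rho_0$, so we may fix $\rho_0$ such that $Cb^2\le1/2$. Since $b\ge h\ge(nh)^{-1/2}$ and $w\gtrsim(nh)^{-1/2}$, the last two terms are $O(nb^3w)$. Hence $L\lesssim nb^3w\asymp n\rho^{6/5}w$. ∎

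*Proof of Theorem 2(ii).* Take $u=aW_j$ and $\mathcal E=\mathcal E_L$. On $\mathcal E$ the refit is a simple regression, so $S=I(\widehat\beta_j-\beta_j)/a$ and $I\le Cna^2$. Coverage at $t=1$ and the central limit theorem force $w\gtrsim n^{-1/2}$. Lemma A.1(ii) then gives $L\lesssim naw+\sqrt n\,a\lesssim naw$.

Now suppose that conditional normality holds. Let $m=\lceil\sqrt n\,a/\sigma\rceil$, which diverges by Theorem 1(i). The sample means of $W_j^2$, $W_j\varepsilon$ and $\varepsilon^2$ lie within any fixed distance of their expectations outside an event of probability $e^{-cn}=o(1/p)$. Conditionally on $\mathcal E$ and uniformly over $\mathcal T$, we thus have $\widehat\sigma\to\sigma$ and $I/m^2\to1$ in probability.

It follows that $-S/m-I/(2m^2)$ converges conditionally in law to $N(-1/2,1)$. By Fatou's lemma, Lemma A.1(i) applies with $z=o(1)$. Hence $L=o(m)$. ∎

### A.3 Proof of Theorem 3

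Write $O_i$ for observation $i$ and $P$ for its law, and put $\delta=\eta\ln n$. By (A.4), $\delta^2=o(\eta)$.

Conditioning on $\widehat{\mathcal S}$ gives a mixture of the laws obtained by conditioning on $\widehat J$. We therefore fix $J\in\mathcal J$ and its structure $\mathcal S$. Let $Q_J$ have density $\pi_J/\mathrm E\pi_J$ with respect to $P^n$. Given $\widehat J=J$, the law of the data is a mixture of $Q_J$ and $P^n$. Since $|\mathcal J|\le p^{4s}$,
$$
\text{the weight of }Q_J\text{ is at most }p^{4s+1}\mathrm E\pi_J. \tag{A.10}
$$

Let $\mathcal F$ be the convex set of functions $\sum_jb_jW_j+\sum_\ell f_\ell(X_\ell)$ with $f_\ell\in V$, $\sum_j|b_j|\le4s\eta_1$ and $\sum_\ell\|f_\ell\|_\infty\le4s\eta_2$.

**Lemma A.2.** *Under $Q_J$, the density of $O_i$ given $O_1,\dots,O_{i-1}$, with respect to $P$, is*
$$
q_i=1+\widetilde YF_i-\int\widetilde YF_i\,dP+O(\delta^2).
$$
*Here $F_i\in\mathcal F$ depends only on the earlier observations, and the remainder bound is deterministic. In particular, $|q_i-1|\le C\eta(1+|\widetilde Y|)\le C\delta$.*

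*Proof.* Fix all observations except $O_i$. As a function of $O_i$, each $\Lambda_j$ is proportional to $1+\widetilde Y_if^{(j)}$, where $f^{(j)}$ is an average of functions in the support of $\Pi_j$. So $\prod_{j\in J'}\omega_j$ is proportional to $1+\widetilde Y_i\sum_{j\in J'}f^{(j)}+O(\delta^2)$ for each $J'\in\mathcal J$.

The denominator of $\pi_J$ is proportional to a convex combination of these expressions. Therefore $\pi_J=c\{1+\widetilde Y_iF+O(\delta^2)\}$, where $c>0$ and $F\in\mathcal F$ are determined by the other observations. Integrating out the later observations preserves this form, by convexity. Normalizing gives the claim. ∎

The law $P^n$ satisfies the same conclusion with $F_i=0$, so the argument below covers both parts of the mixture.

**Lemma A.3.** *Let $\eta_2\le n^{-1/3}$ and $\mathrm E\pi_J\ge p^{-4s-2}$. Then $\eta_2\|P_Vg_\ell\|_1\le C(L/n+n^{-2/3})$ for every $\ell\notin\mathcal S_N$.*

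*Proof.* Assume that $g_\ell\ne0$. If $|J|<2s$, add the label $2p+\ell$ to $J$. Otherwise $J$ contains a null label, which we exchange for $2p+\ell$. Comparing the two sets in (3) gives $\pi_J\le\omega'/\omega_{2p+\ell}$, where $\omega'$ is either $1$ or the odds of a null label. Thus $\mathrm E\omega'\le1$. Since $\pi_J\le\sqrt{\pi_J}$, the Cauchy–Schwarz inequality gives
$$
(\mathrm E\pi_J)^2\le p^2\,\mathrm E\Lambda_{2p+\ell}^{-1}.
$$
The function $f=(\eta_2/4)P_V\operatorname{sign}(P_Vg_\ell)$, with $\operatorname{sign}0=1$, has mass at least $2^{-N-1}$ under $\Pi_{2p+\ell}$. It satisfies $\mathrm E(Yf)=\eta_2\|P_Vg_\ell\|_1/4$. From $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, we obtain
$$
\mathrm E\Lambda_{2p+\ell}^{-1}\le2^{N+1}\exp\{-n\eta_2\|P_Vg_\ell\|_1/4+Cn\eta_2^2\}.
$$
Take logarithms and use $N+n\eta_2^2\lesssim n^{1/3}$. ∎

*Step 1: coupling with an unselected sample.* Generate pairs $(O_i,O_i')$ in sequence, using at each step a maximal coupling of $q_i\,dP$ and $dP$. Then $(O_i)$ has law $Q_J$, while the $O_i'$ are independent with law $P$. Write $\mathbb P_n$ and $\mathbb P_n'$ for the two sample means. Expectations of functions of a single observation are taken under $P$.

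For a vector-valued function $G$, write
$$
\mathbb P_nG=\mathbb P_n'G+\Delta(G)+R(G),\qquad\Delta(G)=\frac1n\sum_i\int G(q_i-1)\,dP .
$$
The remainder $R(G)$ is an average of martingale differences. On $\{O_i\ne O_i'\}$, the two observations have conditional subdensities $(q_i-1)_+$ and $(1-q_i)_+$. Lemma A.2 therefore gives
$$
\mathrm E\|R(G)\|^2\le C\delta\,\mathrm E\|G\|^2/n,\qquad
\|\Delta(G)\|\le C\delta\sup_{\|v\|=1}\mathrm E|v^\top G|. \tag{A.11}
$$
Suppose that $\sup_{\|v\|=1}\mathrm E|v^\top U|\le C$. Then
$$
\|\mathbb P_nU-\mathrm EU\|=O_P\big(\sqrt{\mathrm E\|U\|^2/n}+\delta\big). \tag{A.12}
$$
If $U$ is also independent of $X_\ell$, apply (A.2) and (A.11) to $R(G_x)$, with $G_x$ as in (A.3). This gives
$$
\sup_{\chi_h}\|R(G_x)\|=O_P\Big(\sqrt{\frac{\delta\,\mathrm E\|U\|^2}{nh^2}}\Big),\qquad
\sup_{\chi_h}\|\mathbb P_nG_x-\mu_r\mathrm EU\|=O_P\Big(\sqrt{\frac{\mathrm E\|U\|^2}{nh^2}}+\delta\Big). \tag{A.13}
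$$

*Step 2: the refit.* Let $\mathbf B$ list the $W_j$, $j\in\mathcal S_L$, together with orthonormal bases of the centered spline spaces for $\ell\in\mathcal S_N$. By independence, $\mathrm E\mathbf B\mathbf B^\top=\mathbf I$. The inverse inequality for piecewise polynomials gives $\|\mathbf B\|^2\le CM_n$.

Put $\mathbf c=\mathrm E(\mathbf BY)$, $e=Y-\mathbf B^\top\mathbf c$ and $\sigma_*^2=\mathrm Ee^2\in[\sigma^2,C]$. The entry of $\mathbf c$ for $W_j$ is $\beta_j$. The residual $e$ is $\varepsilon$ plus at most $s$ bounded centered functions of single covariates. For $\ell\in\mathcal S_N$, the term in $X_\ell$ is a spline approximation error, with $L_2$ norm $O(M_n^{-2})$.

The matrix $\Delta(\mathbf B\mathbf B^\top)$ has operator norm $O(\delta)$. The other terms of $\mathbb P_n\mathbf B\mathbf B^\top-\mathbf I$ have Frobenius norm $O_P(M_n/\sqrt n)$. Thus the Gram matrix tends to $\mathbf I$ in operator norm. Applying (A.12) to $\mathbf Be$ and $e^2$, we find that the least squares estimator $\widehat{\mathbf c}$ satisfies
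$$
\|\widehat{\mathbf c}-\mathbf c\|=O_P(\nu),\qquad\widehat\sigma=\sigma_*+O_P(\nu),\qquad\text{where }\nu=\sqrt{M_n/n}+\delta. \tag{A.14}
$$

*Step 3: the band.* Fix $\ell\in\mathcal S_N$. Let a subscript $-\ell$ mean that the terms in $X_\ell$ are removed. The pseudo-response is
$$
\phi_\ell(X_\ell)+e_{-\ell}-\mathbf B_{-\ell}^\top(\widehat{\mathbf c}-\mathbf c)_{-\ell}.
$$
Both $e_{-\ell}$ and $\mathbf B_{-\ell}$ are centered and independent of $X_\ell$.

Form $T_r$ with the errors $e_{-\ell}$. By (A.13) and (A.14), including the last term of the pseudo-response changes $T_r$ uniformly by
$$
O_P\big\{\nu\big(\sqrt{M_n/(nh^2)}+\delta\big)\big\}=o_P(\eta).
$$
Here we used $M_n/(nh)\le n^{-7/15+o(1)}$ and $\eta\ge n^{-5/12}$. Also, $|D_r-\mu_r|_h$ and $|T_r|_h$ are $O_P\{(nh^2)^{-1/2}+\delta\}$, and the square of this rate is $o(\eta)$. So (A.1) gives
$$
|\widehat\phi_\ell-\phi_\ell-T_0|_h\le Ch^2+o_P(\eta).
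$$

Write $T_0=T_0'+\Delta+R$, where $T_0'$ is computed from the independent sample. Lemma A.2 gives
$$
|\Delta(x)|\le C\eta\,\mathrm E\{K_h(X_\ell-x)|e_{-\ell}|(1+|Y|)\}\le C\eta,
$$
and (A.13) gives $|R|_h=o_P(\eta)$. With probability tending to one, therefore,
$$
|\widehat\phi_\ell-\phi_\ell-T_0'|_h\le C(\eta+h^2).
$$
Moreover $\widehat\sigma t_n=(\mathrm Ee_{-\ell}^2)^{1/2}t_n+o_P(\eta)$, and $h^2=o(t_n/\ln n)$ by (C5). Lemma A.4 applied to $T_0'$ proves part (i).

*Step 4: the coefficients.* Let $\eta_2\le n^{-1/3}$, and let $j\in\mathcal S_L$ have a linear or zero effect. Then $e$ and $Y-\beta_jW_j$ are jointly independent of $W_j$. The normal equations give
$$
\widehat\beta_j-\beta_j=\mathbb P_n(W_je)-\{\mathbb P_n(W_j\mathbf B)-\mathrm E(W_j\mathbf B)\}^\top(\widehat{\mathbf c}-\mathbf c).
$$
By (A.12) and (A.14), the last term is $O_P(\nu^2)=o_P(n^{-1/2}+\eta_1)$. By (A.11), $R(W_je)=o_P(n^{-1/2})$.

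It remains to bound $\Delta(W_je)$, which vanishes under $P^n$. By (A.10), we may assume that $\mathrm E\pi_J\ge p^{-4s-2}$, since otherwise $Q_J$ has weight at most $1/p$. Lemma A.2 and $\mathrm E(W_je)=0$ give
$$
|\Delta(W_je)|\le\sup_{F\in\mathcal F}|\mathrm E(W_jeYF)|+O(\delta^2).
$$
The linear part of $F$ contributes $O(\eta_1)$. For $f_\ell\in V$, independence gives
$$
\mathrm E\{W_jeYf_\ell(X_\ell)\}=\beta_j\mathrm E\{ef_\ell(X_\ell)\}.
$$
When $j=p+\ell$, both sides are zero, because $\mathrm Ee=0$ and $f_\ell$ is orthogonal to $x$.

If $\ell\in\mathcal S_N$, then $|\mathrm E(ef_\ell)|\le CM_n^{-2}\|f_\ell\|_\infty$. Otherwise $|\mathrm E(ef_\ell)|\le\|f_\ell\|_\infty\|P_Vg_\ell\|_1$, and Lemma A.3 applies. Summing over $\ell$ and using $L/n\lesssim\eta_1$ gives $|\Delta(W_je)|\le C\eta_1+o(n^{-1/2})$. Hence
$$
|\widehat\beta_j-\beta_j-\mathbb P_n'(W_je)|\le C\eta_1+o_P(n^{-1/2}).
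$$
By Lyapunov's theorem, $\sqrt n\,\mathbb P_n'(W_je)/\sigma_*$ tends to $N(0,1)$. Together with (A.14), this proves part (ii). ∎

### A.4 Technical Lemmas

**Lemma A.4.** *Let the $X_i$ be independent and uniform on $\chi$. Let the $e_i$ be i.i.d. and independent of the $X_i$, with mean zero, variance one and $\mathrm Ee_i^4\le C$. Their law may depend on $n$. Then $|T_0|_h/t_n\to1$ in probability, and $P(|T_0|_h\le t_n+z_n)\to1-\alpha$ whenever $z_n=o(t_n/\ln n)$.*

*Proof.* We use two published results. First, for a Wiener process $\mathbb W$, put $\mathbb G(x)=n^{-1/2}\int K_h(u-x)\,d\mathbb W(u)$. Bickel and Rosenblatt (1973) show that
$$
P\Big\{d_n\Big(\frac{\sqrt{nh}\,|\mathbb G|_h}{\|K\|_2}-d_n\Big)-\ln\frac{\|K'\|_2}{2\pi\|K\|_2}<t\Big\}\to e^{-2e^{-t}}.
$$
This gives both claims for $\mathbb G$. Second, Sakhanenko (1985) couples the partial sums of the $e_i$ with a Wiener process $\mathbb W_0$ so that $\mathrm E\max_{k\le n}|\sum_{i\le k}e_i-\mathbb W_0(k)|^4\le Cn$.

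Apply the coupling with the $e_i$ listed in increasing order of the $X_i$. Since $\#\{i:X_i\le u\}=n(u+1/2)+O_P(\sqrt n)$ uniformly in $u$, the modulus of continuity of $\mathbb W_0$ gives
$$
\sup_u\Big|\sum_{X_i\le u}e_i-\mathbb W_0\{n(u+1/2)\}\Big|=O_P(n^{1/4}\ln n).
$$
Integration by parts shows that $T_0$ is uniformly within $O_P\{n^{1/4}\ln n/(nh)\}=o_P(t_n/\ln n)$ of a copy of $\mathbb G$. ∎

**Lemma A.5.** *Form $D_r$ and $T_r$ from an unselected sample with errors $\varepsilon_i$. For a suitable $C$, the event*
$$
\mathcal G=\Big\{\max_{r\le2}|D_r-\mu_r|_h\le\frac1{20},\quad\int_{\chi_h}(D_1^2+T_1^2)\le\frac{C(L+1/h)}n\Big\}
$$
*has probability $1-o(1/p)$.*

*Proof.* Each $D_r$ has Lipschitz constant $O(h^{-2})$. By Bernstein's inequality on a grid, the first condition fails with probability at most $Ch^{-2}e^{-cnh}$. This is $o(1/p)$ by (C4).

Talagrand's (1996) inequality has the following form in a Hilbert space. Let $G_i$ be i.i.d. and centered, with $\|G_i\|\le B$ and covariance operator of norm at most $v$. Then, with probability at least $1-Ce^{-z}$,
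$$
\|\bar G\|\le C\big(\mathrm E\|\bar G\|+\sqrt{vz/n}+Bz/n\big).
$$
For $D_1$ in $L_2(\chi_h)$, we have $\langle f,G_i\rangle^2\le\int f(x)^2K_h(X_i-x)\,dx$. So we may take $v=1$ and $B=h^{-1/2}$, and $\mathrm E\|D_1\|\le(nh)^{-1/2}$. Taking $z=2L\le nh$ gives the bound for $D_1$.

Given a design with $|D_0|_h\le2$, $T_1$ is a centered Gaussian element of $L_2(\chi_h)$ with $\mathrm E\|T_1\|^2\le\sigma^2/(nh)$. By the same bound on $\langle f,G_i\rangle^2$, its covariance operator has norm at most $2\sigma^2/n$. Gaussian concentration gives the bound for $T_1$ with probability at least $1-p^{-2}$. ∎
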